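\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\ini}{\mathrm{ini}}

\title{A Short Proof and a Correction of the Equilibrium Characterization for Finite-Horizon Linear-Quadratic Games with Unknown Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Yang, Cao and Mei characterized the feedback Nash equilibria (FNEs) of a finite-horizon linear-quadratic game in terms of recorded input/output data. We give a short, self-contained proof of a corrected form of their result, based on one pseudoinverse identity and one single-stage test. As in their work, the data are exact and satisfy a rank condition, the initial data determine the state, and strategies may depend on past inputs. The games with known and unknown dynamics then have the same FNEs. The affine FNEs are given by the solutions of their coupled equations that satisfy a second-order condition, which is automatic when all input weights are positive semidefinite. With that condition, their uniqueness criterion holds among all strategies. Two examples show why the original statements must be corrected: an FNE can exist although no affine one does, and with indefinite weights the equations can be solvable although no FNE exists. Their assertion that every FNE is affine holds exactly for the games with at most one FNE.
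\end{abstract}

\section{Introduction}

Linear-quadratic (LQ) dynamic games describe several decision makers who steer one linear system toward different goals. A standard solution concept is the feedback Nash equilibrium (FNE), which requires optimal play from every stage onward. For known dynamics and a finite horizon, Ba\c{s}ar and Olsder \cite[Corollary 6.1 and Remark 6.5]{BO} describe state-feedback equilibria by coupled Riccati equations and relate uniqueness to the invertibility of one matrix per stage. Recent work such as \cite{HYMM,SHK} builds on this criterion. Memory makes the picture less simple. Ba\c{s}ar \cite{Basar} shows that it can produce nonlinear Nash solutions in LQ games, and Beno\^{\i}t and Krishna \cite{BK} use multiple stage equilibria to punish deviations in finitely repeated games.

For unknown dynamics, Nortmann et al.\ \cite{NMSM} compute equilibria from scheduled experiments. Huang et al.\ \cite{HYCM} need only previously recorded inputs and outputs, and they do not observe the state. Their main result consists of Theorems 3.3 and 3.7 of \cite{HYCM}. The first asserts that the known- and unknown-dynamics games have the same FNEs and that all of these are affine. The second characterizes existence and uniqueness by coupled equations built from the data. Their proof, the only one we know, invokes two lemmas of behavioral systems theory \cite{MR,MD}. It then runs one backward induction over data-constrained programs, a second for necessity of the equations, and a third for sufficiency.

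We eliminate the data first, by a single identity. We then characterize optimality at one stage by an equivalence that allows an arbitrary strategy at that stage. Necessity, sufficiency and uniqueness all follow from this equivalence. Parts of the two theorems are false as printed, so we prove the true parts and refute the others. Under the assumptions of \cite{HYCM} (Assumption~\ref{ass} below), and with its history-dependent strategies, our contributions are as follows.
\begin{enumerate}
\item We prove that the two games have the same FNEs, and that the affine FNEs correspond to the solutions of the coupled equations that satisfy a second-order condition. This condition is automatic when all input weights are positive semidefinite.
\item We prove the uniqueness criterion of \cite{HYCM}, with the same condition, among all strategies. The argument in \cite{HYCM} relies on every FNE being affine. We show that this is true if and only if there is at most one FNE.
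\item We show by two examples that neither the restriction to affine FNEs in item 1 nor the second-order condition can be dropped.
\end{enumerate}

The tools are classical, and we prove each one that we use. The data representation goes back to Willems et al.\ \cite{WRMD}, and we use it in the form of \cite{MR,MD}. The pseudoinverse formula is the subspace predictor of Favoreel et al.\ \cite{FDG}, whose exactness for noise-free data is well known; see, e.g., \cite{KS}. The test combines the one-stage deviation principle \cite[Section 4.2]{FT} with the first-order conditions of \cite{BO}. Comparing two equilibria at the last stage where they differ is also standard; see, e.g., \cite{VLM}. We add the reduction of the whole result to this test, the two perturbation arguments in Appendix~\ref{app:C}, and the examples.

Section~\ref{sec:pre} sets up the model and the data. Section~\ref{sec:main} states the results and compares them with \cite{HYCM}, Section~\ref{sec:ex} gives the examples, and Section~\ref{sec:con} concludes. The proofs are in the appendices.

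\section{Preliminaries}\label{sec:pre}

\subsection{Linear-Quadratic Discrete-time Dynamic Game}

At stage $t=1,\dots,T$, player $i=1,\dots,N$ chooses $u^i_t\in\R^{m_i}$, where $m_i\ge1$. The joint input $u_t=\col(u^1_t,\dots,u^N_t)\in\R^m$ drives the system
\begin{equation}\label{sys}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t .
\end{equation}
Player $i$ minimizes
\begin{equation}\label{cost}
J^i=\sum_{t=1}^T\delta_i^{t-1}c^i_t(y_t,u_t),\qquad
c^i_t(y,u)=\tfrac12(y-l^i_t)^\top Q^i(y-l^i_t)+\tfrac12\sum_{j=1}^N(u^j)^\top R^{ij}u^j .
\end{equation}
Here $l^i_t$ is a reference output, $\delta_i\in(0,1]$, all weights are symmetric, $Q^i\succeq0$ and $R^{ii}\succ0$. As in \cite{HYCM}, no sign is imposed on $R^{ij}$ for $j\ne i$.

\subsection{LTI System and the Data-based Predictor}

The behavior $\cB$ is the space of input/output trajectories of \eqref{sys} on $\mathbb Z$, and $\cB_L$ is its restriction to $L$ consecutive stages. Let $\mathbf n(\cB)$ be the least state dimension of a system with this behavior. The lag $\mathbf l(A,C)$ is the least $l$ such that $\col(C,CA,\dots,CA^{l-1})$ has full column rank.

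The players have two kinds of data. The \emph{initial data} $U_0=\col(u_\ini,y_\ini)\in\cB_{T_\ini}$ are the inputs and outputs of the $T_\ini\ge1$ stages before stage $1$. The \emph{offline data} $\cW_d$ are finitely many finite trajectories of $\cB$. The Hankel matrix $\cH_L(\cW_d)$ has as its columns all their windows of length $L$.

\begin{assumption}[{\cite[Assumption 3.1]{HYCM}}]\label{ass}
The lag exists and $T_\ini\ge\mathbf l(A,C)$. Moreover, $\rank\cH_L(\cW_d)=mL+\mathbf n(\cB)$ for some $L>T_\ini+T$.
\end{assumption}

The \emph{history} after stage $t$ is
\[
U_t=\col(U_0,u_1,\dots,u_t)\in\cU_t:=\cB_{T_\ini}\times\R^{mt}.
\]
Split the rows of $\cH_{T_\ini+T}(\cW_d)$ into the inputs and outputs $U_p,Y_p$ of the first $T_\ini$ stages and the inputs and outputs $U_f,Y_f$ of the last $T$ stages. The data-based substitute for \eqref{sys} is the requirement that, for some vector $\xi$,
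\begin{equation}\label{data}
\col(U_p,Y_p,U_f,Y_f)\,\xi=\col(U_T,y_1,\dots,y_T).
\end{equation}
Let $(U_f)_{1:t}$ be the first $t$ block rows of $U_f$, and let $Y_{ft}$ be the $t$-th block row of $Y_f$. With $\dagger$ denoting the pseudoinverse, put
\[
M_t=\col\big(U_p,Y_p,(U_f)_{1:t}\big),\qquad G_t=Y_{ft}M_t^\dagger .
\]

\begin{lemma}\label{lem:pred}
Under Assumption~\ref{ass}, equation \eqref{data} is solvable if and only if its right-hand side comes from a trajectory of $\cB$. Every $U_T\in\cU_T$ is the history of such a trajectory. Along it, $x_t$ is a linear function of $U_{t-1}$, and $y_t=G_tU_t$, for $t=1,\dots,T$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:A}. \end{proof}

\section{Finite-horizon Unknown-dynamics Game}\label{sec:main}

In the \emph{unknown-dynamics game}, the outputs in \eqref{cost} are determined by \eqref{data}. In the \emph{known-dynamics game}, they are determined by \eqref{sys}, started from the state $x_1$ matched with $U_0$, and the players also observe the states. By Lemma~\ref{lem:pred}, everything observed before acting at stage $t$ is a function of $U_{t-1}$. In both games, therefore, a strategy of player $i$ consists of arbitrary maps $\gamma^i_t:\cU_{t-1}\to\R^{m_i}$. This is the convention stated after Theorem 3.3 in \cite{HYCM}. A profile $\gamma$ is \emph{affine} if each $\gamma_t=\col(\gamma^1_t,\dots,\gamma^N_t)$ has the form $\gamma_t(U)=K_tU+L_t$ on $\cU_{t-1}$.

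Fix a profile $\gamma$. For a history $U$ of any length, let $V^i(U)$ be the total cost $J^i$ when $\gamma$ is followed after $U$. An \emph{$i$-deviation from $U$} is a complete history $U_T$ extending $U$ in which all players except $i$ follow $\gamma$ after $U$.

\begin{definition}[FNE]\label{def}
The profile $\gamma$ is an FNE if $V^i(U)\le J^i(U_T)$ for every player $i$, every history $U$, and every $i$-deviation $U_T$ from $U$.
\end{definition}

This is \cite[Definition 3.2]{HYCM}, because any sequence of inputs can be produced by constant strategies.

\begin{theorem}\label{thm:same}
Under Assumption~\ref{ass}, the unknown- and known-dynamics games have the same, possibly empty, set of FNEs. This remains true when the initial data are fixed.
\end{theorem}
\begin{proof} See Appendix~\ref{app:A}. \end{proof}

We next write down the coupled equations of \cite{HYCM}.

\medskip\noindent\textbf{Notation.}
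Given matrices $K_t$ and vectors $L_t$, define quadratic polynomials
\[
v^i_t(U)=\tfrac12U^\top P^i_tU+(S^i_t)^\top U+w^i_t,\qquad P^i_t\text{ symmetric},
\]
by $v^i_{T+1}=0$ and the polynomial identities
\begin{equation}\label{value}
q^i_t(U,u)=c^i_t\big(G_t\col(U,u),u\big)+\delta_iv^i_{t+1}\big(\col(U,u)\big),\qquad
v^i_t(U)=q^i_t(U,K_tU+L_t).
\end{equation}
The quadratic, linear and constant coefficients of the second identity are equations (1-3), (1-4) and (1-5) of \cite{HYCM}. With $\mathbf K_t=\col(I,K_t)$ and $K^j_t$ the rows of $K_t$ belonging to player $j$, the first of these reads
\begin{equation}\label{P}
P^i_t=\mathbf K_t^\top W^i_t\mathbf K_t+\sum_{j=1}^N(K^j_t)^\top R^{ij}K^j_t,\qquad
W^i_t:=G_t^\top Q^iG_t+\delta_iP^i_{t+1}.
\end{equation}
Stacking each player's gradient with respect to her own input gives
\begin{equation}\label{grad}
\col_i\big(\nabla_{u^i}q^i_t(U,u)\big)=H_tu-g_tU-g'_t ,
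\end{equation}
where, with subscripts selecting blocks of rows and columns,
\begin{gather*}
H_t=\col_i\big((W^i_t)_{u^i_t,u_t}\big)+\diag(R^{11},\dots,R^{NN}),\\
g_t=-\col_i\big((W^i_t)_{u^i_t,U_{t-1}}\big),\qquad
g'_t=\col_i\big((G_t^\top Q^il^i_t-\delta_iS^i_{t+1})_{u^i_t}\big).
\end{gather*}
Thus $H_t$ and $g_t$ depend only on the later matrices $K_s$, $s>t$, while $g'_t$ also depends on the later vectors $L_s$. The diagonal block $H^{ii}_t$ is the Hessian of $q^i_t$ in $u^i$.

\medskip
The \emph{coupled equations} are \eqref{value} together with
\begin{equation}\label{coupled}
(H_tK_t-g_t)U=0\quad\text{for all }U\in\cU_{t-1},\qquad H_tL_t=g'_t,\qquad t=1,\dots,T.
\end{equation}
The first equation in \eqref{coupled} is (1-1a) and (1-1b) of \cite{HYCM}, and the second is (1-2). They involve only the offline data and the cost parameters. We call a solution \emph{admissible} if $H^{ii}_t\succeq0$ for all $i$ and $t$.

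\begin{theorem}\label{thm:affine}
Under Assumption~\ref{ass}, the profile $\gamma_t(U)=K_tU+L_t$ is an FNE if and only if $(K_t,L_t)_t$ is an admissible solution of the coupled equations. The costs are then
\[
J^i=\tfrac12U_0^\top P^i_1U_0+(S^i_1)^\top U_0+w^i_1 .
\]
If all $R^{ij}\succeq0$, then every solution is admissible.
\end{theorem}
\begin{proof} See Appendix~\ref{app:B}. \end{proof}

\begin{theorem}\label{thm:unique}
Under Assumption~\ref{ass}, the following are equivalent.
\begin{enumerate}
\item[(a)] The game has exactly one FNE.
\item[(b)] The game has an FNE, and every FNE is affine.
\item[(c)] The coupled equations have an admissible solution, and all solutions have the same $L_t$ and the same restriction of $K_t$ to $\cU_{t-1}$, for every $t$.
\item[(d)] The coupled equations have an admissible solution in which every $H_t$ is invertible.
\end{enumerate}
In this case the backward recursion $K_t=H_t^{-1}g_t$, $L_t=H_t^{-1}g'_t$ computes the FNE, and the FNE is a state feedback: $\gamma_t(U_{t-1})=\overline K_tx_t+L_t$ for some matrices $\overline K_t$.
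\end{theorem}
\begin{proof} See Appendix~\ref{app:C}. \end{proof}

\begin{remark}[Comparison with \cite{HYCM}]\label{rem:compare}
The clauses of the original theorems stand as follows.
\begin{itemize}
\item Theorem 3.3(i) and Theorem 3.7(I)(a) hold as printed, by Theorems~\ref{thm:same} and~\ref{thm:affine}.
\item Theorem 3.7(I)(b) and (II) hold as printed when all $R^{ij}\succeq0$, by Theorems~\ref{thm:affine} and~\ref{thm:unique}. Indeed, the agreement required in (c) is conditions 1--3 of (II). For general weights, admissibility must be added (Example~\ref{ex:sign}).
\item The opening assertion of Theorem 3.7(I), that an FNE exists if and only if the equations are solvable, holds for affine FNEs and admissible solutions. It fails for general FNEs even when all $R^{ij}\succeq0$ (Example~\ref{ex:nonaffine}).
\item Theorem 3.3(ii), that every FNE is affine with quadratic costs, is false in general (Example~\ref{ex:nonaffine}). By Theorems~\ref{thm:affine} and~\ref{thm:unique}, it holds exactly when there is at most one FNE.
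\end{itemize}
\end{remark}

\begin{remark}[State feedback]
One may instead restrict the known-dynamics game to strategies $u^i_t=\gamma^i_t(x_t)$, as in \cite[Definition 2.1]{HYCM}. Constant strategies remain available, so every equilibrium of the restricted game is an FNE in the sense of Definition~\ref{def}. The converse holds when there is at most one FNE, by Theorem~\ref{thm:unique}, and fails in Example~\ref{ex:nonaffine}. When the FNE is unique, comparing coefficients in $K_tU_{t-1}=\overline K_tx_t$ gives the relations (3.3) of \cite{HYCM}:
\[
(K_t)_{:,u_k}=\overline K_tA^{t-1-k}B\quad(1\le k<t),\qquad (K_t)_{:,U_0}U_0=\overline K_tA^{t-1}x_1 .
\]
\end{remark}

\section{Examples and Further Analysis}\label{sec:ex}

In both examples $N=T=2$, $\delta_i=1$, $l^i_t=0$ and $T_\ini=\mathbf l(A,C)=1$, and every state $x_1$ is matched with some initial data. Any offline data satisfying Assumption~\ref{ass} may be used, for instance a basis of $\cB_4$. We check equilibria one stage at a time, as Lemma~\ref{lem:test}(a) permits.

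\begin{example}[An FNE exists, but no affine FNE does]\label{ex:nonaffine}
Let $u^i=\col(a^i,b^i)\in\R\times\R^2$, $x=\col(x^1,x^2)\in\R^2\times\R^2$ and $y=\col(y^1,y^2)$. With $j$ denoting the opponent of $i$, set
\[
x^i_{t+1}=x^i_t+b^i_t-2b^j_t,\qquad y^i_t=\col(x^i_t,\,a^i_t-2a^j_t),\qquad c^i_t=\tfrac12|y^i_t|^2+\tfrac12|u^i_t|^2 .
\]
All weights are positive semidefinite. At stage $2$, the best reply of player $i$ is $b^i_2=0$, $a^i_2=a^j_2$. The equilibrium choices are therefore $b^1_2=b^2_2=0$ and $a^1_2=a^2_2=\sigma(U_1)$, with $\sigma$ an arbitrary function. Player $i$ then pays $\frac12|x^i_2|^2+\sigma^2$ at stage $2$.

Let both players choose $0$ at stage $1$. Put $\sigma=0$ if $u_1=0$, and $\sigma=|x_1|$ otherwise. Player $i$ pays $|x^i_1|^2$ in total, while any deviation at stage $1$ costs her at least $|x_1|^2$. This profile is thus an FNE. Even for fixed initial data with $x_1\ne0$, it is not affine. It is not a state feedback either, since $a^1_1$ affects $\sigma$ but not $x_2$.

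Now suppose that some FNE has an affine $\sigma$, and let $\alpha_i\in\R^2$ be the constant gradient of $\sigma$ in $b^i_1$. Optimality of $b^i_1$ requires $b^i_1+x^i_2+2\sigma\alpha_i=0$. Adding the two equations gives
\[
x^1_1+x^2_1=-2\sigma\,(\alpha_1+\alpha_2).
\]
As the initial data vary, the left side fills $\R^2$ and the right side stays on a line, a contradiction. Hence no affine FNE exists, and by Theorem~\ref{thm:affine} the coupled equations have no solution.
\end{example}

\begin{example}[The equations are solvable, but no FNE exists]\label{ex:sign}
Take scalar variables with
\[
x_{t+1}=u^1_t,\qquad y_t=x_t+u^2_t,\qquad c^1_t=\tfrac12(u^1_t)^2-4(u^2_t)^2,\qquad c^2_t=\tfrac12y_t^2+\tfrac12(u^2_t)^2 .
\]
At stage $2$, the only equilibrium choice is $u^1_2=0$, $u^2_2=-u^1_1/2$. Player $1$ then pays $-\frac12(u^1_1)^2-4(u^2_1)^2$ in total. This is unbounded below in $u^1_1$, so there is no FNE. However, $H_2=\diag(1,2)$ and $H_1=\diag(-1,2)$ are invertible. The coupled equations are therefore solvable, and all their solutions define the same profile.

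The step of \cite{HYCM} that fails here is the inference of strict convexity from $Q^i\succeq0$ and $R^{ii}\succ0$ alone. Negative weights $R^{ij}$ are within the scope of that paper, whose numerical study uses them. The known-dynamics paper \cite{HYMM} assumes $R^{ij}\succeq0$.
\end{example}

\section{Conclusion}\label{sec:con}

Under Assumption~\ref{ass}, the identity $y_t=G_tU_t$ and a single-stage test give the equivalence of the two games, all affine FNEs, and a uniqueness criterion valid among all strategies. The coupled equations do not detect non-affine equilibria, and with indefinite weights they need a second-order condition. We have not addressed noisy data or the infinite-horizon results of \cite{HYCM}.

\appendix

\section{Proofs of Lemma~\ref{lem:pred} and Theorem~\ref{thm:same}}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:pred}]
In a representation with $\mathbf n(\cB)$ states, a window of length $L$ is a linear function of its first state and its $mL$ inputs. Thus $\dim\cB_L\le mL+\mathbf n(\cB)$. The columns of $\cH_L(\cW_d)$ lie in $\cB_L$, so by the rank condition they span it. Truncating shows that the columns of $\cH_{T_\ini+T}(\cW_d)$ span $\cB_{T_\ini+T}$, which is the first claim. The second holds because inputs can be chosen freely.

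Along any trajectory, $y_\ini$ equals $\col(C,\dots,CA^{T_\ini-1})\,x_{1-T_\ini}$ plus a linear function of $u_\ini$, and this matrix has full column rank. Hence $x_t$ is a linear function of $U_{t-1}$, and $y_t=\Phi_tU_t$ for a fixed matrix $\Phi_t$. Applied to the columns of the data, this gives $Y_{ft}=\Phi_tM_t$. By the first claim, $U_t=M_t\xi$ for some $\xi$, so
\[
G_tU_t=\Phi_tM_tM_t^\dagger M_t\xi=\Phi_tM_t\xi=y_t. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:same}]
The two games have the same strategies, and by Lemma~\ref{lem:pred} they assign the same outputs, hence the same costs, to every complete history. So Definition~\ref{def} imposes the same inequalities in both. Each inequality involves only one value of $U_0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:affine}}\label{app:B}

Say that $\gamma$ \emph{passes the test at stage $t$} if $V^i(U)\le V^i(U,u)$ for every $i$, every $U\in\cU_{t-1}$, and every $u$ that differs from $\gamma_t(U)$ at most in the input of player $i$.

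\begin{lemma}\label{lem:test}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(a)] A profile is an FNE if and only if it passes the test at every stage.
\item[(b)] Suppose $\gamma_s(U)=K_sU+L_s$ for all $s>t$, with $\gamma_t$ arbitrary. Then $\gamma$ passes the test at stage $t$ if and only if $H^{ii}_t\succeq0$ for all $i$ and
\begin{equation}\label{foc}
H_t\gamma_t(U)=g_tU+g'_t\qquad\text{for all }U\in\cU_{t-1}.
\end{equation}
Moreover, $H_t$, $g'_t$ and the restriction of $g_t$ to $\cU_{t-1}$ depend only on the maps $\gamma_{t+1},\dots,\gamma_T$, not on the matrices that represent them.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) An FNE passes every test, because $V^i(U,u)$ is the cost of an $i$-deviation from $U$. Conversely, along an $i$-deviation from $U_{t-1}$, the tests give
\[
V^i(U_{t-1})\le V^i(U_t)\le\dots\le V^i(U_T)=J^i(U_T).
\]

(b) Unwinding \eqref{value} with $y_s=G_sU_s$ shows that $\delta_i^{t-1}q^i_t(U,u)$ is what player $i$ pays in stages $t,\dots,T$ when $u$ is played at $U$ and $\gamma$ afterwards. By \eqref{grad}, this proves the last sentence. Earlier costs do not depend on $u$, and $V^i(U)=V^i(U,\gamma_t(U))$. The test therefore says that $\gamma^i_t(U)$ minimizes $q^i_t$ in $u^i$ when the other players follow $\gamma_t(U)$. A point minimizes a quadratic polynomial if and only if the gradient vanishes there and the Hessian is positive semidefinite. By \eqref{grad}, these are the stated conditions.
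\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:affine}]
For an affine profile, Lemma~\ref{lem:test}(b) applies at every stage. Since $\cU_{t-1}$ is a vector space, \eqref{foc} splits into its linear and constant parts, which are \eqref{coupled}. Lemma~\ref{lem:test}(a) now gives the equivalence. The cost is $q^i_1(U_0,\gamma_1(U_0))=v^i_1(U_0)$. Finally, if all $R^{ij}\succeq0$, then \eqref{P} gives $P^i_t\succeq0$ for all $t$, and so
\begin{equation}\label{pos}
H^{ii}_t\succeq R^{ii}\succ0 .
\end{equation}
This proves admissibility.
\end{proof}

\section{Proof of Theorem~\ref{thm:unique}}\label{app:C}

\begin{proof}
\textbf{(d) implies (a), (b) and (c).}
By Theorem~\ref{thm:affine}, the solution in (d) defines an affine FNE $\gamma^*$. Let $\gamma$ be any FNE, or the profile of any solution. If $\gamma$ agrees with $\gamma^*$ after stage $t$, then both satisfy the same equation \eqref{foc}, and they agree at stage $t$ because $H_t$ is invertible. Hence $\gamma=\gamma^*$. The same induction shows that the backward recursion is well defined and returns $\gamma^*$.

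If $\gamma^*_s$ is a function of $x_s$ for all $s>t$, then the costs from stage $t$ on depend on $U$ only through $x_t$. By \eqref{grad}, so does $H_t^{-1}g_tU$. Both this vector and $x_t$ are linear in $U$, so $H_t^{-1}g_tU=\overline K_tx_t$ for some $\overline K_t$. By backward induction, $\gamma^*$ is a state feedback.

\medskip\noindent\textbf{(c) implies (d).}
Take an admissible solution and suppose that some $H_t$ is singular. Choose the \emph{first} such $t$, and add a nonzero vector of $\ker H_t$ to $L_t$. Keep all $K_s$, so that no $H_s$ or $g_s$ changes, and keep $L_s$ for $s>t$. For $s=t-1,\dots,1$, recompute $g'_s$ and set $L_s=H_s^{-1}g'_s$. This is a solution with a different $L_t$, contrary to (c).

\medskip\noindent\textbf{Each of (a) and (b) implies (d).}
Suppose that $\gamma$ is an FNE and that (d) fails. If $\gamma$ is affine after stage $t$ and $H_t$ is invertible, then \eqref{foc} makes $\gamma_t$ affine. This cannot continue down to stage $1$, since Theorem~\ref{thm:affine} would then give (d). So there is a stage $t$ such that $\gamma$ is affine after $t$ and $H_tz=0$ for some $z\ne0$. Here $N\ge2$, because for one player $H_t\succ0$ by \eqref{pos}.

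If $t>1$, choose $U^\circ\in\cU_{t-1}$ whose last input departs from $\gamma_{t-1}$ for \emph{two} players. If $t=1$, choose any $U^\circ\in\cU_0$. For $\lambda\in\R$, let $\gamma^\lambda$ be $\gamma$ with the single value $\gamma_t(U^\circ)$ replaced by $\gamma_t(U^\circ)+\lambda z$. The tests after stage $t$ do not involve this value. The test at stage $t$ is still passed, by Lemma~\ref{lem:test}(b). The tests before stage $t$ are unchanged, because they compare plays in which at most one player departs from $\gamma_{t-1}$, and these never reach $U^\circ$.

Thus every $\gamma^\lambda$ is an FNE, and (a) fails. Any two of these profiles differ at exactly one point of the nonzero vector space $\cU_{t-1}$, so at most one of them is affine, and (b) fails as well.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Basar} T.~Ba\c{s}ar, \emph{A counterexample in linear-quadratic games: Existence of nonlinear Nash solutions}, J. Optim. Theory Appl., 14 (1974), pp.~425--430.

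\bibitem{BO} T.~Ba\c{s}ar and G.~J. Olsder, \emph{Dynamic Noncooperative Game Theory}, 2nd ed., SIAM, Philadelphia, 1998.

\bibitem{BK} J.-P. Beno\^{\i}t and V.~Krishna, \emph{Finitely repeated games}, Econometrica, 53 (1985), pp.~905--922.

\bibitem{FDG} W.~Favoreel, B.~De Moor, and M.~Gevers, \emph{SPC: Subspace predictive control}, IFAC Proc. Vol., 32 (1999), pp.~4004--4009.

\bibitem{FT} D.~Fudenberg and J.~Tirole, \emph{Game Theory}, MIT Press, Cambridge, MA, 1991.

\bibitem{HYCM} S.~Huang, X.~Yang, Z.~Cao, and W.~Mei, \emph{Linear-quadratic discrete-time dynamic games with unknown dynamics}, arXiv:2506.22073, 2025.

\bibitem{HYMM} S.~Huang, X.~Yang, Y.~Mu, and W.~Mei, \emph{On finite-horizon approximation of an infinite-horizon feedback Nash equilibrium in discrete-time LQ games}, arXiv:2506.19565.

\bibitem{KS} M.~Kl\"adtke and M.~Schulze Darup, \emph{Implicit predictors in regularized data-driven predictive control}, arXiv:2307.10750, 2023.

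\bibitem{MD} I.~Markovsky and F.~D\"orfler, \emph{Identifiability in the behavioral setting}, IEEE Trans. Automat. Control, 68 (2023), pp.~1667--1677.

\bibitem{MR} I.~Markovsky and P.~Rapisarda, \emph{Data-driven simulation and control}, Internat. J. Control, 81 (2008), pp.~1946--1959.

\bibitem{NMSM} B.~Nortmann, A.~Monti, M.~Sassano, and T.~Mylvaganam, \emph{Nash equilibria for linear quadratic discrete-time dynamic games via iterative and data-driven algorithms}, IEEE Trans. Automat. Control, 69 (2024), pp.~6561--6575.

\bibitem{SHK} G.~Salizzoni, S.~Hall, and M.~Kamgarpour, \emph{Bridging finite and infinite-horizon Nash equilibria in linear quadratic games}, arXiv:2508.20675, 2025.

\bibitem{VLM} B.~Velasevic, N.~Lanzetti, and E.~Mazumdar, \emph{Strategically robust linear quadratic dynamic games}, arXiv:2604.22318, 2026.

\bibitem{WRMD} J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~De Moor, \emph{A note on persistency of excitation}, Systems Control Lett., 54 (2005), pp.~325--329.

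\end{thebibliography}

\end{document}
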